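# Active Covering Is Equivalent to Supervised Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In active covering, a learner queries labels in a pool of $n$ examples until it has found every positive. It is charged for the queries it makes beyond those of an oracle that knows the support of the positive class. We reduce this problem to a passive one, for every family of distributions on every space. The passive learner receives $n$ labeled examples for free and must order the pool before seeing any of its labels. The two problems have the same polynomial minimax rates, up to a slack term that is constant under the standard assumptions. For arbitrary rates the active learner loses at most a factor of order $\log^2 n$, and we construct a family on which this loss is unavoidable. Both reductions are efficient and black-box. As applications, we show that discarding all negative examples does not change the optimal polynomial rate in the standard model, and we determine the exact rate for arbitrary convex supports, including densities that vanish at the boundary.

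## 1 Introduction

Many labeling tasks aim to retrieve the positive examples themselves: the fraudulent transactions, the active compounds, or the abusive posts. Jiang and Rostamizadeh (2021) formalized this as *active covering*. For positives whose density is bounded below on a regular subset of $\mathbb R^D$, they showed that an offline learner has excess query cost $\widetilde\Theta(n^{D/(D+1)})$ and that a greedy nearest-neighbor learner has cost $\widetilde O(n^{(D-1)/D})$. They asked about soft boundaries, low-dimensional supports, and the computational and privacy implications of using only positive examples.

These are instances of a general question: what determines the cost of finding all the positives, and how should an optimal learner be built? One might expect a separate trade-off between exploration and exploitation for each geometric model.

We show that exploration is essentially free in every model. Consider a *supervised ranker*, which is given $n$ labeled examples at no charge and then sorts the pool. Any such ranker can be turned into an active learner with nearly the same cost and no free labels. Conversely, any active learner can be turned into a ranker. Designing an optimal active learner is therefore a problem in ordinary supervised learning.

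The idea is that the labels a good learner skips are almost all negative, so it can fill them in and train on the result. Three things make this difficult. A single wrong label may ruin an arbitrary ranker. When the classes overlap, the learner cannot tell which of its queries were unnecessary. And the oracle makes a linear number of queries, so we cannot afford to lose even a constant factor in the total.

Our contributions are as follows.

- In Section 2, we state the equivalence (Theorem 1).
- In Section 3, we convert any active learner into a supervised ranker.
- In Section 4, we give the Screen-then-Sweep learner, which converts any ranker into an active learner.
- In Section 5, we show that the factor $\log^2 n$, the slack term, and the learner's need for a bound on the rate are all necessary.
- In Section 6, we treat positive-only learning and intrinsic dimension, and we find the minimax rate for convex supports with soft boundaries.

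All proofs are in the Appendix.

## 2 Active Covering

### 2.1 Theoretical Setup

Let $P$ be a distribution of pairs $(X,Y)\in\mathcal X\times\{0,1\}$, where $\mathcal X$ is any measurable space. Write $\mu$ for the law of $X$, and put
$$\eta(x)=P(Y=1\mid X=x),\qquad \nu(E)=P(X\in E,\ Y=1).$$
Each $P$ comes with a measurable set $S$, the *support* of the positives, of which we require only that $\nu(S^c)=0$. A *family* $\mathcal F$ is any set of such distributions. The pool consists of $n$ independent draws from $P$, with the labels hidden.

All procedures are measurable and may be randomized. Each example carries an independent uniform tag, which a learner can draw itself. We regard the tag as part of $x$ and use it to break ties.

### 2.2 Learners and Excess Query Cost

An *active learner* sees the unlabeled pool and queries its points one at a time, using the labels returned so far. A *supervised ranker* receives $n$ further labeled examples, independent of the pool, and outputs a score $s:\mathcal X\to\mathbb R$. The pool is then queried in increasing order of score. For the analysis, we let every learner continue until the pool is exhausted.

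**Definition 1 (Excess query cost and waste).** Let $Q$ be the position of the last positive in the query order, with $Q=0$ if there is none. Let $Q_{\rm opt}$ be the number of pool points in $S$. The *excess query cost* is $C=Q-Q_{\rm opt}$. The *waste* $W$ is the number of points outside $S$ among the first $Q$ queries.

The cost $C$ is that of Jiang and Rostamizadeh. The two minimax costs are
$$\mathsf{Act}(n)=\inf_{\text{active learners}}\ \sup_{P\in\mathcal F}\mathbb E[C],\qquad \mathsf{Rank}(n)=\inf_{\text{rankers}}\ \sup_{P\in\mathcal F}\mathbb E[C].$$

A learner can finish before it has queried all of $S$, so the benchmark $Q_{\rm opt}$ is slightly loose. The following quantity bounds this effect.

**Definition 2 (Slack).** The *slack* of $P$ and of $\mathcal F$ are
$$u_P(n)=\inf_{0<a\le1}\Big\{n\,\mu\{x\in S:\eta(x)<a\}+\frac1a\Big\},\qquad u(n)=\sup_{P\in\mathcal F}u_P(n).$$

Both are nondecreasing and at least $1$. Jiang and Rostamizadeh assume that positives have probability $p$ and density at least $\lambda_0$ on $S$, and that negatives have density at most $\lambda_1$. In that case $u(n)\le1+\lambda_1/(p\lambda_0)$ for all $n$.

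**Lemma 1.** *For any active learner or ranker, let $U_1$ and $U_2$ count the pool points in $S$ that come after the last and the second-last positive, respectively. If that positive does not exist, count all pool points in $S$. Then $\mathbb E[U_1]\le u_P(n)$ and $\mathbb E[U_2]\le2u_P(n)$. In particular,*
$$\mathbb E[C]\le\mathbb E[W]\le\mathbb E[C]+u_P(n).$$

### 2.3 The Equivalence

For a nondecreasing function $\phi:\mathbb N\to[1,\infty)$, define
$$\Phi(n)=\sum_{j=0}^{\lfloor\log_2n\rfloor}(j+1)\,\phi(\lfloor n/2^j\rfloor).$$
We always have $\Phi(n)=O(\phi(n)\log^2n)$. We call $\phi$ a *polynomial rate* if $\phi(n)/n^\gamma$ is nondecreasing for some $\gamma>0$. In that case $\Phi(n)\le\phi(n)\sum_j(j+1)2^{-\gamma j}=O(\phi(n))$.

**Theorem 1 (Equivalence).** *There is a universal constant $c_0$ such that the following hold for every family and every $n$.*

1. $\mathsf{Rank}(n)\le12\,\mathsf{Act}(\lfloor n/2\rfloor+1)+28\,u(n)$.
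2. *If $\phi$ is nondecreasing and $\phi(m)\ge\max\{\mathsf{Rank}(m),u(m)\}$ for all $m\le n$, then $\mathsf{Act}(n)\le c_0\Phi(n)$.*

**Corollary 1.** *Let $\phi$ be a polynomial rate with $u=O(\phi)$. Then*
$$\mathsf{Act}=O(\phi)\iff\mathsf{Rank}=O(\phi).$$
*If $u=o(\phi)$ and $\mathsf{Rank}=\Theta(\phi)$, then $\mathsf{Act}=\Theta(\phi)$.*

Only a constant is lost here, so logarithmic factors in the rate are preserved.

| Family | Minimax excess query cost |
|---|---|
| Any, with $\mathsf{Rank}=\Theta(\phi)$ polynomial and $u=o(\phi)$ | $\Theta(\phi(n))$ |
| Any, with $\mathsf{Rank}$ and $u$ both $O(\phi)$ | $O(\phi(n)\log^2n)$, tight for some family |
| Convex support in $\mathbb R^D$, decay exponent $\beta$ | $\Theta\big(n(\log n/n)^{2/(D+1+2\beta)}\big)$ |

*Table 1. Summary of results.*

## 3 Supervised Ranker

To score a point $x$, we ask how long a learner would wait before querying it once all the other positives have been found.

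**Definition 3 (Delay).** Take a learner for pools of size $m$ and a list $Z$ of $m-1$ labeled examples. Draw a uniform index in $\{1,\dots,m\}$ and the learner's random bits, once for all $x$. Insert $x$ into $Z$ at that index, and run the learner until it asks for the label of $x$. If some positive of $Z$ is still unqueried, set $d(x)=0$. Otherwise, let $d(x)$ be the query position of $x$ minus that of the last positive of $Z$, the latter being $0$ if $Z$ has no positive.

Computing $d(x)$ does not require the label of $x$. The definition also applies to a ranker, which then uses $2m-1$ examples: $m$ for training and $m-1$ for $Z$.

**Lemma 2 (Delay bounds).** *Suppose the learner has $\mathbb E[W]\le w$ under $P$, and $u_P(m)\le u$. Build $d$ from independent draws from $P$, and let $(X,Y)$ be one more. Then for every $t\ge0$,*
$$\mathbb E[Y\,d(X)]\le\frac{w+2u}{m},\qquad \Pr(X\notin S,\ d(X)\le t)\le\frac{w+t}{m},\qquad \Pr(X\in S,\ d(X)>0)\le\frac{2u}{m}.$$

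Thus the set $\{d\le(w+2u)/\delta\}$ misses positive mass at most $\delta/m$ in expectation, for any $\delta>0$. For small $\delta$, this is accurate enough to label a sample *larger* than the one used to build the set. Section 4 relies on this fact.

For ranking we use two independent delays. This decouples the score of a negative from the position of the last positive.

**Theorem 2 (Excess query cost for the delay ranker).** *Let $m=\lfloor n/2\rfloor+1$. Given an active learner for pools of size $m$, build independent delays $d_1,d_2$ from disjoint parts of the training sample, and output $s=\min\{d_1,d_2\}$. For every $P$, if the active learner has expected waste $w$, then this ranker has expected waste at most $12w+16u_P(n)$ on pools of size $n$.*

## 4 Active Screen-then-Sweep Learner

We now start from a ranker for each sample size and a nondecreasing bound $\phi$. Throughout this section we assume the following about $P$.

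**Assumption 1.** For all $m\le n$, the ranker for size $m$ has expected waste at most $\phi(m)$, and $u_P(m)\le\phi(m)$.

If $n<1600$, the learner may use any order. Otherwise, let $K\ge1$ be the largest integer with $400\cdot2^K\le\lfloor n/2\rfloor$, so that $n<1600\cdot2^K$. Put
$$b=120000,\quad m_k=2^k,\quad \phi_k=\phi(m_k),\quad t_k=50(K-k+1),\quad \epsilon_k=400(b+3)\frac{\phi_k}{m_k}.$$
We have not optimized the constants.

Split the pool by index into two halves, and split each half by index into *levels* $L_1,\dots,L_{K+1}$. For $k\le K$, level $L_k$ consists of $t_k$ *blocks* of $2m_k-1$ points. These fit because $\sum_k2m_kt_k\le400\cdot2^K$. Level $L_{K+1}$ holds the remaining points. We write $L_{>k}$ for the union of the levels after $k$.

> **Algorithm 1: Screen-then-Sweep**
>
> **Screen.** Do the following independently in each half, starting from $H_0=\mathcal X$. For $k=1,\dots,K$:
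>
> 1. Query the points of $L_k$ that lie in $H_{k-1}$. Impute the label $0$ to the other points of $L_k$.
> 2. From each block of $L_k$, train the ranker for size $m_k$ and compute its delay $d$. Store its score, and let $F=\{x:d(x)\le b\phi_k\}$.
> 3. Let $H_k$ be the set of $x$ that lie in at least half of these $t_k$ sets $F$.
> 4. *Stability test.* If more than $2n(\epsilon_k+\epsilon_{k-1})$ points of $L_{>k}$ lie in $H_k\triangle H_{k-1}$, the test fails. In that case, query the points of $L_{>k}$ in $H_{k-1}$ and stop screening this half.
>
> If no test failed, query the points of $L_{K+1}$ in $H_K$.
>
> **Sweep.** For each stored score, list the unqueried points of the *other* half in increasing order of that score. If the score comes from level $k$, give the $i$th entry of its list the time stamp $i\cdot2^{K-k+2}t_k$. Query the entries of all lists in order of time stamp, skipping repeats.

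The analysis has three steps. We first show that the screens $H_k$ keep improving although they are trained on imputed labels. We then show that the stability test limits the damage when a level goes wrong. Finally, we show that the sweep quickly finds the positives that were missed. In this section and its proofs, $\lesssim$ hides universal constants.

Fix one half. Define all the screens by running the loop without step 4; the real run agrees with this one until it stops. Call a block of level $k$ *sound* if

- all its imputed labels are correct;
- $\nu(F^c)\le1/(400m_k)$ and $\mu(F\triangle S)\le\epsilon_k/4$;
- its score, held fixed, has expected waste at most $100\phi_k$ on a fresh pool of size $m_k$.

Let $A_k$ be the event that at least three quarters of the blocks of level $k$ are sound. Let $B_k$ be the event that at most $2n\epsilon_k$ points of $L_{>k}$ lie in $H_k\triangle S$. Let $\kappa\in\{0,\dots,K\}$ be the largest $k$ such that $A_i$ and $B_i$ hold for all $1\le i\le k$.

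**Lemma 3 (Early failures are rare).** *For $0\le j\le K$, we have $\Pr(\kappa=K-j)\le2\cdot25^{-j}$.*

Let $M$ be the number of points in the half on which screening disagrees with the oracle. These are the queried points outside $S$ and the unqueried points inside $S$.

**Lemma 4 (Screening error).** $\mathbb E[M]\lesssim\Phi(n)$.

**Lemma 5 (Length of the sweep).** *The expected number of sweep queries made until all positives have been found is $\lesssim\Phi(n)$.*

Combining these gives the guarantee.

**Theorem 3 (Excess query cost for Algorithm 1).** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E[C]\le\mathbb E[W]\lesssim\Phi(n)$.*

**Remark 1 (Computation).** The algorithm trains the ranker $O(\log^2n)$ times, on disjoint samples. Its queries form $O(\log n)$ batches followed by one fixed list. A polynomial-time ranker therefore gives a polynomial-time active learner. Theorem 2 gives the converse.

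**Remark 2 (Stopping).** The cost $C$ does not require the learner to know when it is done. By Lemma 5 and Markov's inequality, Algorithm 1 can stop after $O(\Phi(n)/\delta)$ sweep queries, having found every positive with probability at least $1-\delta$.

## 5 Lower Bounds

Theorem 3 can lose a factor $\log^2n$, involves the slack, and needs $\phi$ as an input. No general reduction can avoid any of these.

**Theorem 4 (Lower bounds for active learners).**

1. *There is a family with $u\le4$ and $\mathsf{Rank}(n)=O(1)$ for which $\mathsf{Act}(n)=\Theta(\log^2n)$.*
2. *For every large $n$, there is a family with $\mathsf{Act}(n)\ge n^{1/8}$ for which $\sup_m\mathsf{Rank}(m)$ is at most a universal constant.*
3. *For every large $n$, there are a family with $u\le4$ and a ranker with the following property. Write $w_P(m)$ for the ranker's expected waste at size $m$. Then every active learner has $\mathbb E[C]\ge n^{1/14}(1+\sup_mw_P(m))$ under some $P$ in the family.*

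One construction gives all three parts. The support may have a hole described by a hidden parity. The parity can be read from the labels in one of several *key* regions. A ranker sees those labels for free, while an active learner must pay to check each key region.

Fix $n$, a number $a\in(0,1/2]$, and masses $\pi_1,\dots,\pi_J$ that sum to $1-n^{-1/2}$ and satisfy $a\pi_j\ge n^{-1/8}/4$. Let $q=\lceil n^{1/4}\rceil$. The space consists of the cube $\Pi=\{0,1\}^q$, with mass $n^{-1/2}$, and the keys $G_j=\{j\}\times\{1,\dots,q\}$, with masses $\pi_j$. The marginal is uniform on each piece. The family contains the following distributions, each with $S=\{\eta>0\}$.

- Under $P_0$, we have $\eta=1/2$ on $\Pi$ and $\eta=0$ on all keys.
- Under $P_{j,\theta}$, for $j\le J$ and $\theta\in\{0,1\}^q$, we have $\eta(z)=\langle\theta,z\rangle\bmod2$ on $\Pi$ and $\eta(j,i)=a(1+\theta_i)/2$ on $G_j$. On the other keys, $\eta=0$.

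The slack of this family is at most $2/a$.

**Lemma 6 (Hidden keys).** *Let $n$ exceed a universal constant.*

1. *There is a ranker that, at every sample size, has zero waste under $P_0$ and expected waste at most $O(1)+\sum_{l>j}\pi_l/(a\pi_j)$ under $P_{j,\theta}$.*
2. *On pools of size $n$, every active learner has either $\mathbb E[C]\ge J\ln n/(400a)-2$ under $P_0$, or $\mathbb E[C]\ge n^{1/5}$ under some $P_{j,\theta}$.*

## 6 Applications

### 6.1 Positive-Only Learner

Jiang and Rostamizadeh point out that negative examples may be too sensitive to store or train on. We show that a learner can do without them whenever the model allows the negative distribution to be an uninformative background.

**Assumption 2.** There are a known probability measure $\lambda$ and a constant $\Lambda\ge1$ such that the following hold for every $P\in\mathcal F$. The law of $X$ given $Y=0$ is at most $\Lambda\lambda$. Replacing that law by $\lambda$ gives another member of $\mathcal F$, with the same $S$.

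This holds when the negatives may have any density below a given bound on a bounded domain, whatever is assumed about the positives.

**Corollary 2.** *Under Assumption 2, part 2 of Theorem 1 holds, with the bound $O(\Lambda\Phi(n))$, for a learner that deletes each negative example as soon as its label is returned.*

Together with Corollary 1, this says that any polynomial rate of at least the order of the slack, if attainable at all, is attainable without using the queried negatives.

### 6.2 Support Estimators

Let $\mathcal X$ be a separable metric space, and let the supports be closed.

**Corollary 3.** *Suppose that, for every $P\in\mathcal F$, an estimator based on $m$ labeled examples is within Hausdorff distance $r_m$ of $S$ with probability at least $1-1/m$. Then part 2 of Theorem 1 applies to any nondecreasing $\phi\ge u$ with*
$$\phi(m)\ge1+m\sup_{P\in\mathcal F}\mu\{x:0<\operatorname{dist}(x,S)\le2r_m\}.$$

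For example, suppose that $\nu(B(x,r))\ge cr^{D_0}$ for all $x\in S$ and small $r$, where $D_0>1$. A union bound over a net shows that the training positives estimate $S$ with $r_m=O((\log m/m)^{1/D_0})$. If the slack is bounded and the points outside $S$ within distance $r$ have mass $O(r)$, we get
$$\mathsf{Act}(n)=O\big(n^{(D_0-1)/D_0}(\log n)^{1/D_0}\big).$$
This is the rate of Jiang and Rostamizadeh, with the intrinsic dimension in place of the ambient one.

### 6.3 Convex Supports

Let $\mathbb B$ be the unit ball in $\mathbb R^D$, with volume $v_D$. Fix $D\ge2$, $\beta\ge0$, $p\in(0,1)$, $r\in(0,1/2]$ and $0<\lambda_0\le1/v_D\le\lambda_1$. Consider all distributions on $\mathbb B\times\{0,1\}$ with $P(Y=1)=p$ such that

- $S$ is a compact convex set containing a ball of radius $r$;
- the positives have density at least $\lambda_0\operatorname{dist}(x,\partial S)^\beta$ on $S$;
- the negatives have density at most $\lambda_1$.

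No smoothness is assumed.

**Theorem 5 (Minimax rate for convex supports).** *For this family,*
$$\mathsf{Act}(n)=\Theta\left(n\Big(\frac{\log n}{n}\Big)^{2/(D+1+2\beta)}\right),$$
*and a positive-only learner attains this rate.*

For $\beta=0$ the exponent of $n$ is $(D-1)/(D+1)$, compared with the earlier $(D-1)/D$. The ranker scores a point by the volume of a cap of the convex hull of the training positives. This lets it search farther near corners, where there is little volume to waste.

## 7 Related Works

The closest work is that of Jiang and Rostamizadeh (2021), who introduced the model. Their lower bounds concern two particular learners. We know of no earlier characterization of the minimax cost for general families.

Several problems share the aim of finding positives cheaply. Bayesian active search (Garnett et al., 2012) optimizes under a known prior. Auditing (Sabato et al., 2013) charges only for negative labels while learning a classifier. Self-directed apple tasting (Devale et al., 2026) counts mistakes on worst-case pools, and Dughmi et al. (2026) study the search for a single positive. In the last two works, the centered star number of a concept class plays a central role. None of these measures the cost of complete retrieval against an oracle that itself queries linearly many negatives.

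The link between active learning and classifiers that may abstain is well established. It appears in El-Yaniv and Wiener (2012) and in Kane et al. (2017), who boost a "confident" learner and obtain bounds that match up to logarithmic factors. The abstention model goes back to Rivest and Sloan (1988). Our reductions follow this line of thought. Those results concern realizable concept classes, where a skipped label can be deduced with certainty. Here the classes overlap, imputed labels can be wrong, and the quantity of interest is a lower-order term of the query count. Training on inferred labels is also used by Dasgupta et al. (2007), and Hanneke (2012) gives black-box conversions of passive classifiers into active ones.

Several of our tools are borrowed. The exchangeability argument behind the delay is that of conformal prediction (Vovk et al., 2005). The stability test resembles the method of Lepski (1990), and the sweep uses weighted interleaving as in Levin (1973). The hidden keys are in the spirit of the cheat sheets of Aaronson et al. (2016).

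For passive support estimation and lower bounds built from small bumps, see Korostelev and Tsybakov (1993). The convex hull of a uniform sample estimates a convex body at the optimal rate $n^{-2/(D+1)}$ in volume; see Brunel (2018). Covering requires an approximation from the outside instead. Our analysis uses cap volumes, as in Bárány and Larman (1988), and the covering of a parallel surface due to Dudley (1974) and Bronshtein and Ivanov (1975).

## 8 Conclusion

We have shown that active covering and supervised ranking have the same minimax cost, up to the slack of the oracle. The loss is a constant factor for polynomial rates and a factor of order $\log^2n$ in the worst case. Passive upper bounds thus become active algorithms, and passive lower bounds hold for all active learners.

Our constants are large, and we make no empirical claims. It remains to find a practical version of Algorithm 1, and to identify conditions on the ranker under which the bound $\phi$ need not be supplied.

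## References

- Aaronson, S., Ben-David, S., and Kothari, R. Separations in query complexity using cheat sheets. *STOC*, 2016.
- Bárány, I. and Larman, D. G. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Bronshtein, E. M. and Ivanov, L. D. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- Brunel, V.-E. Methods for estimation of convex sets. *Statistical Science*, 2018.
- Dasgupta, S., Hsu, D., and Monteleoni, C. A general agnostic active learning algorithm. *NIPS*, 2007.
- Devale, T., Phillips, R., and Ramaswami, A. Self-directed apple tasting. arXiv:2611.06677, 2026.
- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Dughmi, S., Haghifam, M., and Kalayci, Y. H. Adaptive generate-rank-verify: inference-time search with costly verification. arXiv:2605.17609, 2026.
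- El-Yaniv, R. and Wiener, Y. Active learning via perfect selective classification. *JMLR*, 2012.
- Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. Bayesian optimal active search and surveying. *ICML*, 2012.
- Hanneke, S. Activized learning: transforming passive to active with improved label complexity. *JMLR*, 2012.
- Jiang, H. and Rostamizadeh, A. Active covering. *ICML*, 2021.
- Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.
- Korostelev, A. P. and Tsybakov, A. B. *Minimax Theory of Image Reconstruction*. Springer, 1993.
- Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- Levin, L. A. Universal sequential search problems. *Problems Inform. Transmission*, 1973.
- Rivest, R. L. and Sloan, R. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
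- Sabato, S., Sarwate, A., and Srebro, N. Auditing: active learning with outcome-dependent query costs. *NIPS*, 2013.
- Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

# Appendix

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Fix $a\in(0,1]$ and let $S_a=\{x\in S:\eta(x)\ge a\}$. Points of $S\setminus S_a$ contribute at most $n\mu(S\setminus S_a)$ to either expectation. Let $U_1^a$ and $U_2^a$ count only the points of $S_a$.

Condition on the unlabeled pool, the learner's random bits, and any training sample. Suppose the pool has at least $k\ge1$ points in $S_a$, and stop the learner when exactly $k$ of them first remain. Given the history, their labels are independent, and each is positive with probability at least $a$. The event $U_1^a\ge k$ requires that none be positive, and $U_2^a\ge k$ requires that at most one be. Hence
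$$\mathbb E[U_1^a]\le\sum_{k\ge1}(1-a)^k\le\frac1a,\qquad \mathbb E[U_2^a]\le\sum_{k\ge1}\big[(1-a)^k+ka(1-a)^{k-1}\big]\le\frac2a.$$
Take the infimum over $a$. The last claim follows from $C=W-U_1$. ∎

**Proof of Theorem 1 and Corollary 1.** For part 1, apply Theorem 2, using $w\le\mathbb E[C]+u(n)$ from Lemma 1. For part 2, choose rankers with worst-case expected cost at most $\phi(m)+1$. By Lemma 1 their expected waste is at most $3\phi(m)$, so Theorem 3 applies with $3\phi$.

The first claim of the corollary follows from the two parts. For the second, part 1 at size $2n-2$ gives
$$12\,\mathsf{Act}(n)\ge\mathsf{Rank}(2n-2)-28u(2n-2)=\Omega(\phi(2n-2))=\Omega(\phi(n)).\qquad∎$$

### A.2 Proofs for Section 3

**Proof of Lemma 2.** Inserting $(X,Y)$ into $Z$ gives an i.i.d. pool of size $m$. The index of $X$ is uniform, and it is independent of this pool, the learner's random bits, and any training sample. The simulation agrees with the real run on this pool until $X$ is queried. So each quantity in the lemma is $1/m$ times the expectation of a sum over the points of one run.

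Let $Q'$ be the position of the second-last positive, or $0$ if there is none.

The last positive has delay $Q-Q'$, and all other positives have delay $0$. Each point in positions $Q'+1,\dots,Q$ is counted by $W$ or by $U_2$. Thus $Q-Q'\le W+U_2$, and Lemma 1 gives the first bound.

A point outside $S$ is almost surely negative, so at position $i$ its delay is $\max\{i-Q,0\}$. At most $W+t$ such points have delay at most $t$. This gives the second bound.

A point with positive delay comes after position $Q'$, so at most $U_2$ points of $S$ have positive delay. This gives the third bound. ∎

**Proof of Theorem 2.** We have $2(m-1)\le n\le2m$ and $m\le n$. Put $u=u_P(n)$. Fix a pool index $i$, and for $l=1,2$ let
$$T_l=\sum_{k\ne i}Y_k\,d_l(X_k).$$
By Lemma 2, $\mathbb E[T_l]\le2(w+2u)$.

If $X_i$ is wasted, then $X_i\notin S$, and $s(X_i)\le s(X_k)$ for some positive $X_k$ with $k\ne i$. Hence $s(X_i)\le\min\{T_1,T_2\}$, which implies that $d_1(X_i)\le T_2$ or $d_2(X_i)\le T_1$. Since $T_2$ is independent of $(d_1,X_i)$, we may condition on it and apply Lemma 2:
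$$\Pr(X_i\notin S,\ d_1(X_i)\le T_2)\le\frac{w+\mathbb E[T_2]}m\le\frac{3w+4u}m.$$
The other case is symmetric. Summing over $i$ bounds the expected waste by $2n(3w+4u)/m\le12w+16u$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 3.** Suppose $A_k$ holds. For any $x$, at least $t_k/2$ of the sets $F$ agree with $H_k$ about $x$, and at least $t_k/4$ of those come from sound blocks. Therefore
$$\mathbf 1_{H_k^c}\le\frac4{t_k}\sum_{\text{sound}}\mathbf 1_{F^c},\qquad \mathbf 1_{H_k\triangle S}\le\frac4{t_k}\sum_{\text{sound}}\mathbf 1_{F\triangle S}.$$
Integrating gives
$$\nu(H_k^c)\le\frac1{100m_k},\qquad\mu(H_k\triangle S)\le\epsilon_k.\tag{1}$$
Since $H_0=\mathcal X$ and $\epsilon_0\ge1$, both (1) and $B_0$ always hold for $k=0$. Let $A_0$ be the sure event.

Condition on the data and random bits of the levels before $k$, and suppose $A_{k-1}$ holds. The blocks of level $k$ are then independent. A block has a wrong imputed label only if it contains a positive outside $H_{k-1}$. By (1), this has probability at most $2m_k/(100m_{k-1})=0.04$.

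Now consider the score and the set $F$ that the block would produce from its true labels, with the same random bits. Lemma 2 with $w=u=\phi_k$, together with Markov's inequality, gives
$$\mathbb E[\nu(F^c)]\le\frac3{bm_k}=\frac1{40000m_k},\qquad\mathbb E[\mu(F\triangle S)]\le\frac{(b+3)\phi_k}{m_k}=\frac{\epsilon_k}{400}.$$
The expected waste of the score is at most $\phi_k$. By Markov's inequality, each of the three numerical conditions for soundness fails for these outputs with probability at most $0.01$. If the imputed labels are correct, these are the block's actual outputs. So each block is unsound with probability at most $0.07$, and Hoeffding's inequality gives
$$\Pr(A_{k-1}\cap A_k^c)\le\exp(-2\cdot0.18^2\,t_k)\le25^{-(K-k+1)}.$$

Next, $H_k$ and $A_k$ are independent of $L_{>k}$. Given the first $k$ levels and on $A_k$, the count in $B_k$ is binomial with mean at most $n\epsilon_k$. Since $n\epsilon_k\ge400\cdot2^{K-k}\ge400(K-k+1)$, the Chernoff bound gives
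$$\Pr(A_k\cap B_k^c)\le e^{-n\epsilon_k/3}\le25^{-(K-k+1)}.$$
If $\kappa=K-j$ with $j\ge1$, one of these two events occurs at $k=K-j+1$. The case $j=0$ is trivial. ∎

**Proof of Lemma 4.** The events $B_{k-1}$ and $B_k$ together imply that test $k$ passes. So all tests up to $\kappa$ pass.

A level $k\le\kappa$ is screened by $H_{k-1}$, and $A_{k-1}$ holds. These levels therefore contribute at most
$$\sum_{k=1}^K\mathbf 1_{A_{k-1}}\,|L_k\cap(H_{k-1}\triangle S)|$$
to $M$. Since $L_k$ is independent of the earlier levels, (1) bounds the expectation of this sum by
$$\sum_k2m_kt_k\epsilon_{k-1}\lesssim\sum_k(K-k+1)\phi_k\le\Phi(n).$$

A point of $L_{>\kappa}$ is screened by some $H_l$ with $l\ge\kappa$, where the point lies in $L_{>l}$ and tests $\kappa+1,\dots,l$ passed. If it counts toward $M$, it lies in $H_\kappa\triangle S$ or in $H_i\triangle H_{i-1}$ for some $\kappa<i\le l$. By $B_\kappa$ and the passed tests, the number of such points is at most
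$$2n\epsilon_\kappa+\sum_{i=\kappa+1}^K2n(\epsilon_i+\epsilon_{i-1})\lesssim2^{K-\kappa}\phi(n).$$
By Lemma 3, its expectation is $\lesssim\phi(n)\le\Phi(n)$. ∎

**Proof of Lemma 5.** The number of entries with time stamp at most $T$, over all lists from both halves, is at most
$$2\sum_{k=1}^Kt_k\cdot\frac{T}{2^{K-k+2}t_k}\le T.$$
By symmetry, it suffices to bound the expected time stamp by which all positives of the second half are found.

Condition on the first half and its random bits. Let $\kappa$ be the value for that half, and put $j=K-\kappa$. If $\kappa\ge1$, choose the score of a sound block at level $\kappa$. This score was stored, because the earlier tests passed. If $\kappa=0$, choose any score from level $1$. Let $W^*$ be the waste of the chosen score on the whole second half. We claim that
$$\mathbb E[W^*\mid\text{first half}]\lesssim4^j\phi(n).\tag{2}$$

For $\kappa=0$, this follows from $W^*\le n\lesssim2^K$. For $\kappa\ge1$, split the second half by index into $g\lesssim2^j$ groups of size at most $m_\kappa/2$, with $g\ge2$. Any wasted point lies, together with the last positive, in the union of some two groups. It is still wasted when that union is taken as the pool. The waste of a fixed score cannot decrease when points are added, so by soundness each union has expected waste at most $100\phi_\kappa$. Summing over pairs of groups proves (2).

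Let $M_2$ be the screening error of the second half. Consider the entries of the chosen score's list up to its last positive. Each is either outside $S$ and counted by $W^*$, or an unqueried point of $S$ and counted by $M_2$. So all positives in the list have time stamp at most
$$200(j+1)2^j(W^*+M_2).$$
The variable $M_2$ is independent of the first half. By (2) and Lemmas 3 and 4, the expectation of this bound is
$$\lesssim\sum_{j\ge0}25^{-j}(j+1)2^j\big(4^j\phi(n)+\Phi(n)\big)\lesssim\Phi(n).\qquad∎$$

**Proof of Theorem 3.** The waste is at most the sum of the two screening errors and the number of sweep queries needed to find all positives. Apply Lemmas 4 and 5. For $n<1600$, use $W\le n$ and $\Phi(n)\ge1$. ∎

### A.4 Proofs for Section 5

**Proof of Lemma 6, part 1.** Let $m$ be the sample size. If no key contains a training positive, the ranker uses the order $\Pi,G_J,\dots,G_1$. This has zero waste under $P_0$.

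Suppose instead that $G_j$ contains a training positive. If $m\le\sqrt n$, the ranker puts $\Pi$ first and $G_j$ second. If $m>\sqrt n$, it sets $\hat\theta_i=1$ exactly when more than $3ma\pi_j/(4q)$ training positives equal $(j,i)$, and it puts the support of $P_{j,\hat\theta}$ first.

Consider $P_{j,\theta}$ with $m\le\sqrt n$. The expected number of pool points in $\Pi$ is at most $1$. The training sample has no positive in $G_j$ with probability at most $e^{-ma\pi_j/2}$. Since $xe^{-x/2}\le1$, the expected waste is at most
$$1+e^{-ma\pi_j/2}\,m\sum_{l>j}\pi_l\le1+\sum_{l>j}\frac{\pi_l}{a\pi_j}.$$

For $m>\sqrt n$, we have $ma\pi_j/q\ge m^{1/4}/8$ and $q\le2\sqrt m$. By Chernoff and union bounds, the ranker recovers $j$ and $\theta$ except with probability $O(\sqrt m)\,e^{-\Omega(m^{1/4})}=O(1/m)$. When it does, it wastes nothing, so its expected waste is $O(1)$. ∎

**Proof of Lemma 6, part 2.** Put $\ell=\ln n/(100a)$ and $r=\lfloor q/(2\log_2n)\rfloor$. The slack of $P_0$ is at most $2$. By Lemma 1, we may therefore assume that $\mathbb E[W]\le J\ell/4$ under $P_0$. Choose a key $G_j$ in which the expected waste under $P_0$ is at most $\ell/4$.

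Call the unlabeled pool *typical* if

- it has at least $2r$ points in $\Pi$ and at least $n\pi_j/2$ points in $G_j$;
- every $r$ of its points in $\Pi$ are linearly independent over $\mathbb F_2$.

The first condition holds with probability $1-o(1)$ by the Chernoff bound. The second fails with probability at most $n^r2^{-q}\le2^{-q/2}$, by a union bound over nonempty sets of at most $r$ points that might sum to zero.

Let the *transcript* be the sequence of answers up to and including the $r$th query in $\Pi$. Let $\mathcal E$ be the event that the pool is typical, all answers in keys in the transcript are $0$, at most $\ell$ of them come from $G_j$, and at least $r/3$ of its answers in $\Pi$ are $0$.

Under $P_0$, the labels in $\Pi$ are fair coins. With probability $1-o(1)$, at least $r/3$ of the first $r$ are $0$ and a positive remains afterward. In that case every key query in the transcript is wasted. By Markov's inequality, the waste in $G_j$ exceeds $\ell$ with probability at most $1/4$. Hence $P_0(\mathcal E)\ge3/4-o(1)\ge1/2$.

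The unlabeled pool has the same law under every member of the family. Fix a typical pool, the learner's random bits, and a transcript in $\mathcal E$. Under $P_0$, this transcript has probability $2^{-r}$. Now take $P_{j,\theta}$ with $\theta$ uniform. By linear independence, the $r$ parities match the transcript with probability exactly $2^{-r}$. For every $\theta$, the answers in the keys match with probability at least
$$(1-a)^\ell\ge e^{-2a\ell}=n^{-1/50}.$$
So the average over $\theta$ of $P_{j,\theta}(\mathcal E)$ is at least $n^{-1/50}/2$.

Given $\theta$ and such a transcript, at least $n\pi_j/2-\ell\ge2/a$ points of $G_j$ remain unqueried. Each is positive independently with probability at least $a/2$, so with probability at least $1/2$ one of them is. In that case the $r/3$ or more negative points already queried in $\Pi$, which lie outside $S$, are all wasted. Thus, for some $\theta$,
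$$\mathbb E[W]\ge\frac{r\,n^{-1/50}}{12}\ge2n^{1/5}.$$
The slack is at most $2/a\le8n^{1/8}$, so Lemma 1 gives $\mathbb E[C]\ge n^{1/5}$. ∎

**Proof of Theorem 4.** For part 1, take $a=1/2$, $J=\lfloor(\log_2n)/8\rfloor$ and $\pi_j$ proportional to $2^{-j}$. By Lemma 6, the ranker has expected waste $O(1)$ at all sizes, while every active learner has worst-case cost $\Omega(\log^2n)$ at size $n$. Take the union of these families over all large $n$, placed on disjoint spaces. A ranker identifies the space from any training point, so $\mathsf{Rank}=O(1)$ for the union. The matching upper bound on $\mathsf{Act}$ is Theorem 1.

For part 2, apply Lemma 6 with $J=1$ and $a=n^{-1/8}$.

For part 3, take $a=1/2$ and $J=\lfloor n^{1/8}\rfloor$ equal masses. The ranker has waste $0$ under $P_0$ and expected waste $O(n^{1/8})$ otherwise. An active learner has cost $\Omega(n^{1/8})$ under $P_0$, or cost at least $n^{1/5}$ under another member. Since $1/5-1/8>1/14$, the claim holds in both cases. ∎

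### A.5 Proofs for Section 6

**Proof of Corollary 2.** Make two changes to Algorithm 1. Before step 2, replace each training point whose observed or imputed label is $0$ by a fresh draw from $\lambda$. Also multiply each $\epsilon_k$ by $\Lambda$. The stability test and the sweep involve only unqueried points, so a queried negative is never used again.

Let $P'\in\mathcal F$ be $P$ with its negative law replaced by $\lambda$, and let $\mu'$ be its marginal. With true labels, a modified block is an i.i.d. sample from $P'$. The distributions $P$ and $P'$ share $S$ and $\nu$, and $\mu\le\Lambda\mu'$. The expected waste of a fixed score on $m$ points from $P$ is
$$m\int_{S^c}\Big[1-\big(1-\nu\{x':x'\text{ comes after }x\}\big)^{m-1}\Big]\,d\mu(x),$$
which is at most $\Lambda$ times its value under $P'$.

So, in the proof of Lemma 3, the bound on $\mathbb E[\nu(F^c)]$ is unchanged, and the other two expectations grow by at most a factor $\Lambda$. Replace $100\phi_k$ by $100\Lambda\phi_k$ in the definition of soundness. Then Lemma 3 holds as stated, and the proofs of Lemmas 4 and 5 give the bound $O(\Lambda\Phi(n))$. ∎

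**Proof of Corollary 3.** Score each point by its distance to the estimate. When the estimate is within $r_m$ of $S$, every positive has score at most $r_m$, so every wasted point is within $2r_m$ of $S$. The remaining event contributes at most $1$ to the expected waste. Hence $\mathsf{Rank}(m)\le\phi(m)$. ∎

**Proof of Theorem 5.** Constants may now depend on the parameters of the family.

*The slack.* For $t\le1$, points of $S$ at distance at least $t$ from $\partial S$ have $\eta\ge ct^\beta$, for a constant $c\le1/2$. The remaining points of $S$ have volume $O(t)$. On $\{\eta<1/2\}$, the density of $\mu$ is at most $2\lambda_1$. So $u(n)\lesssim nt+t^{-\beta}$, and taking $t=n^{-1/(1+\beta)}$ gives $u(n)\lesssim n^{1-1/(1+\beta)}$. Since $D\ge2$, this is of smaller order than the claimed rate.

*The ranker.* Let $\hat S\subseteq S$ be the convex hull of the positives among $m$ training examples. If it is empty, use any score. For a unit vector $e$, define the cap volume
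$$V(e,t)=\operatorname{vol}\Big\{z\in\hat S:\langle e,z\rangle\ge\max_{z'\in\hat S}\langle e,z'\rangle-t\Big\}.$$
Shrinking a cap toward a maximizer shows that $V(e,At)\le A^DV(e,t)$ for $A\ge1$. Write each $x\notin\hat S$ as $x=y+te$, where $y$ is its nearest point in $\hat S$, $t>0$ and $|e|=1$. Then $y$ maximizes $\langle e,\cdot\rangle$ over $\hat S$. Set
$$s(x)=t^\beta V(e,t),$$
and set $s=0$ on $\hat S$.

We use the $\epsilon$-net theorem (Blumer et al., 1989). For a class of fixed VC dimension, with probability at least $1-1/m$, an i.i.d. sample of size $m$ meets every member whose probability is at least $\epsilon$, where $\epsilon$ is a suitable constant times $\log m/m$. We work on this event for the sets $H\times\{1\}$ with $H$ an open halfspace. Then every open halfspace disjoint from $\hat S$ has $\nu$-mass less than $\epsilon$.

Let $B(o,r)\subseteq S$. An open halfspace that meets $B(o,r/2)$ contains a ball of radius $r/8$ inside $B(o,3r/4)$, so its $\nu$-mass is at least a constant. Hence $B(o,r/2)\subseteq\hat S$ for large $m$.

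*Positives have small scores.* Let $x=y+te\in S\setminus\hat S$, and put $\alpha=t/16\le1/8$. Apply the map
$$z\mapsto(1-\alpha)\frac{x+z}2+\alpha o$$
to the cap of depth $t/2$ in direction $e$. Each midpoint $(x+z)/2$ lies at height at least $t/4$ above the supporting hyperplane at $y$, and it is then moved by at most $2\alpha=t/8$. So the image lies in an open halfspace disjoint from $\hat S$. By convexity, the image also lies in $S$, at distance at least $\alpha r$ from $\partial S$. Therefore
$$\epsilon\ge p\lambda_0(\alpha r)^\beta(7/16)^D\,V(e,t/2)\gtrsim s(x).$$
Thus $s\le c_1\epsilon$ on $S$, for a constant $c_1$.

*Few other points have small scores.* Put $\rho=\epsilon^{2/(D+1+2\beta)}$. We claim that
$$\operatorname{vol}\{x\in\mathbb B\setminus\hat S:s(x)\le c_1\epsilon\}\lesssim\rho.\tag{3}$$
Points with $t\le\rho$ have volume $O(\rho)$ by Steiner's formula. For each $\tau=2^i\rho\le2$ with $i\ge0$, consider the points of $\mathbb B$ with $t\in[\tau,2\tau]$.

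The surface $\partial(\hat S+\mathbb B)$ is the image of the sphere of radius $2$ under a nearest-point projection, which is $1$-Lipschitz. So it can be partitioned into $O(\tau^{-(D-1)/2})$ patches of diameter at most $\sqrt\tau/2$. Group the points $x=y+te$ by the patch that contains $y+e$.

Let $x=y+te$ and $x'=y'+t'e'$ be in the same group. Since $\langle e,y-y'\rangle\ge0\ge\langle e',y-y'\rangle$, all three terms on the left of
$$|y-y'|^2+|e-e'|^2+2\langle e-e',y-y'\rangle\le\tau/4$$
are nonnegative. It follows that $\langle e,y-y'\rangle\le\tau/8$ and $\langle e,e'\rangle\ge3/4$. Hence $\langle e,x'\rangle\ge\langle e,y\rangle$.

Because $B(o,r/2)\subseteq\hat S$, the homothety with center $o$ and ratio $(1+4\tau/r)^{-1}$ maps $\hat S+2\tau\mathbb B$ into $\hat S$. It moves points of $\mathbb B$ by at most $8\tau/r$. So it maps the whole group into the cap of depth $8\tau/r$ in direction $e$. If $s(x)\le c_1\epsilon$, the group therefore has volume
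$$\lesssim V(e,8\tau/r)\lesssim V(e,t)\lesssim\epsilon\tau^{-\beta}.$$
Summing over groups and over $\tau$ gives $O(\epsilon\rho^{-\beta-(D-1)/2})=O(\rho)$. This proves (3).

Every wasted point lies in the set in (3), and $\mu$ has density at most $\lambda_1$ outside $S$. So $\mathsf{Rank}(m)\lesssim1+m\rho$. Theorem 1 gives the upper bound. Corollary 2 applies with $\lambda$ uniform on $\mathbb B$ and $\Lambda=\lambda_1v_D$.

*The lower bound.* Let $B_0=\frac12\mathbb B$, and let $h>0$ be small. Choose $N\asymp h^{-(D-1)/2}$ unit vectors $e_i$ at mutual distance at least $5\sqrt h$. Define apexes $z_i=(\frac12+h)e_i$ and bumps
$$E_i=\operatorname{conv}(B_0\cup\{z_i\})\setminus B_0.$$
Each bump has volume $v\asymp h^{(D+1)/2}$. The bumps are disjoint, because the directions of the points of $E_i$ are within $2\sqrt h$ of $e_i$. The midpoint of any two apexes lies in $B_0$, so any convex combination of apexes and points of $B_0$ can be rewritten using at most one apex. Hence $S_\sigma=B_0\cup\bigcup_{\sigma_i=1}E_i$ is convex for every $\sigma\in\{0,1\}^N$.

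Let $P_\sigma$ have uniform negatives on $\mathbb B$. Give its positives density $\lambda_0h^\beta$ on each bump that is present, and spread their remaining mass uniformly on $B_0$. Each present bump then has mass $\omega=\lambda_0h^\beta v$ under the positive law, and $N\omega\le1/2$ for small $h$. Points of a present bump are within $h$ of $\partial S_\sigma$, and the density on $B_0$ is at least $\lambda_0$. So $P_\sigma$ belongs to the family.

Fix $\gamma>0$ with $4\gamma<(D-1)/(D+1+2\beta)$, and choose $h$ so that $\omega=\gamma\ln n/n$. Then
$$h\asymp(\log n/n)^{2/(D+1+2\beta)},\qquad n^{4\gamma}=o(N).$$
If $\sigma'$ is obtained from $\sigma$ by adding one bump, then $P_{\sigma'}\ge(1-2\omega)P_\sigma$ as measures. For samples of size at most $n$, the corresponding factor is at least $(1-2\omega)^n\ge n^{-4\gamma}$.

Take any active learner for pools of size $n$, and let $w$ be its worst-case expected waste. Put $u=u(n)$, build the learner's delay $d$, and let $F=\{d\le w+2u\}$. By Lemma 2, under every $P_\sigma$,
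$$\mathbb E[\nu(F^c)]\le\frac1n,\qquad\mathbb E[\mu(F\setminus S_\sigma)]\le\frac{2(w+u)}n.\tag{4}$$

Draw $\sigma$ uniformly, and let $a_i$ be the expected fraction of $E_i$ that lies outside $F$, given $\sigma_i=0$. Given $\sigma_i=1$, this expected fraction is at least $n^{-4\gamma}a_i$. The first bound in (4) now gives
$$\frac1n\ge\frac{p\,\omega}2\,n^{-4\gamma}\sum_ia_i,$$
so $\sum_ia_i=o(N)$. The second bound gives
$$\frac{2(w+u)}n\ge\frac{(1-p)v}{2v_D}\sum_i(1-a_i)\gtrsim Nv\asymp h.$$
Since $u=o(nh)$, Lemma 1 shows that the learner's worst-case expected excess query cost is at least $w-u\gtrsim nh$. ∎
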